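\documentclass[10pt,a4paper]{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm,enumerate,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ID}[1]{\mathsf{#1}}
\newcommand{\fl}{\mathrm{fl}}
\newcommand{\aut}{\mathrm{aut}}
\newcommand{\lb}{\mathrm{lb}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\run}{\mathrm{run}}
\newcommand{\bl}{\square}
\newcommand{\eq}{\ID{eq}}
\newcommand{\acc}{\ID{acc}}
\newcommand{\inv}{\ID{inv}}
\newcommand{\mem}{\ID{in}}
\newcommand{\dom}{\ID{dom}}
\newcommand{\lev}{\ID{lev}}
\newcommand{\stp}{\ID{stop}}
\newcommand{\try}{\ID{try}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calB}{\mathcal{B}}

\begin{document}

\title{A Linear-Time Range-Restricting Transformation\\
That Is Complete for Tree-Automatic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
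\maketitle

\begin{abstract}
Bottom-up model generation with blocking searches for finite models of
first-order clause sets. This paper extends the approach to infinite
models. We give a linear-time, satisfiability-preserving transformation of
clause sets with equality into range-restricted clause sets without
equality. On its output, fair hyperresolution with splitting, run
depth-first from left to right, halts if and only if the input is
unsatisfiable or has a tree-automatic model. In the second case the final
branch contains the automata for such a model. We also prove that a clause
set has a tree-automatic model whenever it has a Herbrand model that is
first-order definable from syntactic equality and regular membership
constraints. Thus one transformation covers finite models, non-linear
atomic model representations, and symbolic models over linear integer
arithmetic. It also yields a decision procedure for two-variable logic with
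counting over unary and binary predicates, whose satisfiable sentences we
show to have automatic models of finite clique-width.
\end{abstract}

\section{Introduction}

Bottom-up model generation (BUMG) methods, such as hyperresolution with
splitting, accumulate ground facts until every clause is satisfied.
\citet{BS16} developed range-restriction, shifting and blocking
transformations that prepare an arbitrary clause set $M$ for these methods.
Their main theorem (Theorem~1 there) says that the combined transformations
produce, in quadratic time, a range-restricted clause set whose
satisfiability modulo equality implies that of $M$. They note that the
converse holds and that linear time is attainable. The theorem says nothing
about termination. The authors indicate that unrestricted blocking can find
a finite model when there is one, and they name two remaining obstacles:
the search can be caught in an infinite branch, and clause sets with only
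infinite models call for other methods.

The first contribution of this paper is a strengthening of that theorem
which addresses both obstacles (Theorem~\ref{thm:main}). We define a
linear-time transformation $\tr$ whose output is range-restricted, contains
no equality, and is satisfiable exactly when $M$ is. Every fair,
left-to-right depth-first BUMG search on $\tr(M)$ halts \emph{if and only
if} $M$ is unsatisfiable or has a tree-automatic model. In such a model the
elements are named by finite trees, and the functions and relations are
recognized by finite tree automata. The final branch contains these
automata. If $M$ has a model with $n$ elements, they have at most $n$
letters and $n$ states.

The second contribution concerns the reach of this guarantee. Many calculi
represent infinite Herbrand models by atoms with variables, possibly
constrained by disequations or by membership in regular tree languages
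\citep{Pel97,CLP04}. Linear representations of this kind only yield clause
sets that also have finite models \citep{TVW19}, but non-linear ones go
further. They are not tree-automatic in the obvious way, because an
automaton reading three terms in parallel cannot check that $z=f(x,y)$. We
show that, nevertheless, every clause set with a Herbrand model that is
first-order definable from syntactic equality and regular constraints has a
tree-automatic model (Theorem~\ref{thm:herbrand}).

As a consequence, BUMG with one fixed transformation decides every class
with the finite model property, and several classes without it. One of
these is two-variable logic with counting over unary and binary predicates.
The models we construct for it have finite clique-width, which confirms for
these signatures a conjecture of \citet[Section~4]{FLOR23}.

Other methods for model computation fall into several groups. MACE-style
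model builders \citep{CS03} and the calculi of \citet{BT98} and
\citet{NM06} are complete for finite models. We borrow flattening and the
search through function values from this tradition. The closest earlier
work is that of \citet{Pel09}, who transforms a formula so that finite
models of the result describe Herbrand models given by tree tuple automata.
The idea of letting a finite model stand for automata is taken from there.
His automata read the Herbrand terms themselves. Ours read freely chosen
names and also interpret the function symbols and equality. \citet{EPS24}
and \citet{ES26} use symbolic structures over linear integer arithmetic and
over strings, and \citet{FLOR23} use models of finite width. Sentences with
such models have word-automatic models and are therefore covered.
Section~\ref{sec:example} gives seven clauses on which our method succeeds,
although they have no word-automatic model and no Herbrand model of either
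kind mentioned above.

That clause sets with tree-automatic models can be recognized by
\emph{some} procedure is clear, since automata can be enumerated and
tested. What we provide is a direct clause-by-clause encoding for an
unmodified BUMG calculus, its exact termination behaviour, and the
inclusions just described. We do not claim that $\tr$ succeeds on every
input handled by Peltier's transformation or by saturation-based provers.

The paper is organized as follows. Sections~\ref{sec:defs}
and~\ref{sec:bumg} fix terminology and the calculus.
Sections~\ref{sec:flat} to~\ref{sec:block} define three transformations,
which are combined in Section~\ref{sec:main}. Section~\ref{sec:herbrand}
treats Herbrand models, and Section~\ref{sec:decide} decidable classes.

\section{Basic Definitions}
\label{sec:defs}

A clause is written $H_1\lor\dots\lor H_m\gets B_1\land\dots\land B_k$, or
$\calH\gets\calB$. It is \emph{range-restricted} if each of its variables
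occurs in the body $\calB$. Clause sets are finite, and their signature
consists of the symbols occurring in them. Size is the number of symbol
occurrences, and handling a symbol takes unit time. A \emph{model}
interprets $\approx$ as identity, and a clause set is \emph{E-satisfiable}
if it has a model. In a \emph{Herbrand model}, which is a set of ground
atoms, $\approx$ is instead interpreted by a congruence, if it occurs.

Let $\Gamma$ be a finite alphabet with a \emph{blank} letter $\bl$. A
\emph{name} is a map $\alpha\colon\{1,2\}^*\to\Gamma$ that is blank at all
but finitely many addresses. Its \emph{subnames} $\alpha/1$ and $\alpha/2$
are given by $(\alpha/i)(u)=\alpha(iu)$. We extend this notation to tuples.
The \emph{height} of a tuple is the least $n$ such that all its members are
blank at all addresses of length at least $n$.

An \emph{automaton} for $k$-tuples has a finite state set $Q$ with a
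distinguished state $\bl$, a set of accepting states, and a function
$\delta\colon\Gamma^k\times Q\times Q\to Q$ with
$\delta(\bl,\dots,\bl)=\bl$. It assigns the state $\bl$ to the blank tuple,
and in general the state
\begin{equation}
\run(\bar\alpha)=\delta\bigl(\bar\alpha(\varepsilon),\run(\bar\alpha/1),
\run(\bar\alpha/2)\bigr).\label{eq:run}
\end{equation}
Note that \eqref{eq:run} also holds for the blank tuple. A relation on
names is \emph{regular} if it consists of the tuples to which some
automaton assigns an accepting state. The regular relations are exactly
those definable in WS2S, the weak monadic second-order theory of the
successors $u\mapsto u1$ and $u\mapsto u2$ \citep{TW68}. In particular they
are closed under first-order definitions.

A \emph{presentation} of a structure $A$ is a surjection from a regular set
of names onto the domain $|A|$ under which equality, the relations and the
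graphs of the functions have regular preimages. A structure with a
presentation is \emph{tree-automatic}. \emph{Word-automatic} structures are
defined in the same way from finite words, and are tree-automatic. Both
classes are closed under first-order interpretations, and the first-order
theory of a structure can be decided from its automata \citep{BG04}. In
both classes a presentation can be chosen injective
(\citealp{KN95}; \citealp[Corollary~4.2]{CL07}). Alternatively, it can be
chosen to use all names, by letting the unused ones denote a fixed element.

\section{BUMG Methods}
\label{sec:bumg}

We use hyperresolution with splitting in the form of \citet{MB88}. Let $S$
be a range-restricted clause set without $\approx$. A \emph{derivation
tree} for $S$ has finite sets of ground atoms at its nodes, with
$\emptyset$ at the root. A ground instance of a clause is \emph{violated}
at a node $B$ if $B$ contains all of its body atoms and none of its head
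atoms. If no instance is violated, $B$ is a leaf, called a
\emph{completion}, and is a Herbrand model of $S$. Otherwise one violated
instance $H_1\lor\dots\lor H_m\gets\calB$ is selected, and the children of
$B$ are $B\cup\{H_1\},\dots,B\cup\{H_m\}$, in this order. If $m=0$, then
$B$ is a \emph{closed} leaf.

The tree is \emph{fair} if no instance stays violated forever along an
infinite branch. The union of an infinite branch is then a Herbrand model
of $S$. Only finitely many instances are violated at each node, so
selecting an oldest one is fair. \emph{Depth-first search} visits children
from left to right, and halts at the first completion or when the tree is
exhausted. The following fact is immediate.
\begin{quote}
$(*)$ A node contained in a Herbrand model $I$ of $S$ is a completion or
has a child contained in $I$.
\end{quote}

\section{Flattening Transformation}
\label{sec:flat}

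The first transformation is standard. It removes function symbols and
built-in equality. The clause set $\fl(M)$ is obtained as follows.
\begin{description}
\item[(0) Initialization.] Start from $M$, with $\approx$ replaced by a
fresh predicate $\eq$. For each $k$-ary function symbol $f$, $k\ge0$, let
$G_f$ be a fresh $(k+1)$-ary predicate.
\item[(1) Flattening.] While a clause contains a term $f(\bar x)$ whose
arguments are variables, replace this occurrence by a fresh variable $y$
and add $G_f(\bar x,y)$ to the body.
\item[(2) Congruence.] Add the reflexivity, symmetry and transitivity
clauses for $\eq$. For every other predicate $R$, including the $G_f$, and
for every $f$, add
\begin{align*}
R(\bar y)&\gets R(\bar x)\land\textstyle\bigwedge_i\eq(x_i,y_i),&
\eq(y,z)&\gets G_f(\bar x,y)\land G_f(\bar x,z).
\end{align*}
\end{description}
A model of $\fl(M)$ is \emph{total} if it satisfies
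$\forall\bar x\exists y\,G_f(\bar x,y)$ for all $f$.

\begin{lemma}\label{lem:flat}
\begin{enumerate}[(i)]
\item If $A$ is a model of $M$ and $\nu\colon D\to|A|$ is surjective, then
the preimages of equality, the relations and the function graphs form a
total model of $\fl(M)$ on $D$.
\item Every total model of $\fl(M)$ arises in this way from a model of $M$,
namely from its quotient by $\eq$.
\end{enumerate}
\end{lemma}
\begin{proof}
When $\eq$ is identity and $G_f$ is the graph of $f$, Step~(1) preserves
the truth value of each clause and the clauses of Step~(2) hold. Surjective
preimages preserve and reflect totality and the truth of relational clauses
without $\approx$. This gives (i). In a total model, Step~(2) makes $\eq$ a
congruence and makes each $G_f$ the graph of a function on the quotient.
This gives (ii).
\end{proof}

\section{Automaton Transformation}
\label{sec:aut}

Next we define a clause set $\aut(M)$ whose finite models describe
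tree-automatic models of $M$. The elements of such a finite model serve
both as letters and as states. All symbols other than $\approx$ are fresh.
\begin{description}
\item[(0) Initialization.] Let $\aut(M):=\emptyset$, and let $\bl$ be a
constant.
\item[(1) Automata.] For each $k$-ary predicate $R$ of $\fl(M)$ take a
$(k+2)$-ary function symbol $\delta_R$ and a unary predicate $\acc_R$. Add
$\delta_R(\bl,\dots,\bl)\approx\bl\gets\top$.
\item[(2) Invariants.] For each clause
$C=\bigvee_{i\le m}R_i(\bar x_i)\gets\bigwedge_{m<i\le l}R_i(\bar x_i)$
of $\fl(M)$ take an $l$-ary predicate $\inv_C$ and add, with new variables
$\bar p,\bar q$,
\begin{align*}
\inv_C(\bl,\dots,\bl)&\gets\top\\
\inv_C\bigl(\delta_{R_1}(\bar x_1,p_1,q_1),\dots,
\delta_{R_l}(\bar x_l,p_l,q_l)\bigr)&\gets\inv_C(\bar p)\land\inv_C(\bar q)\\
\textstyle\bigvee_{i\le m}\acc_{R_i}(p_i)&\gets\inv_C(\bar p)\land
\textstyle\bigwedge_{i>m}\acc_{R_i}(p_i).
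\end{align*}
\item[(3) Totality.] For each $k$-ary function symbol $f$ of $M$ take
function symbols $\gamma,\ID{top},\ID{out},\ID{lft},\ID{rgt}$ and a
predicate $\mem$, all depending on $f$. Writing $\bar w$ for the variables
$x_1,\dots,x_k,a,b,r$, add
\begin{align*}
\gamma(\bl,\dots,\bl)\approx\bl&\gets\top\\
\mem(\ID{top}(a),a)&\gets\top\\
\acc_{G_f}(\ID{top}(a))&\gets\top\\
\mem(\ID{lft}(\bar w),a)&\gets\mem(r,\gamma(\bar x,a,b))\\
\mem(\ID{rgt}(\bar w),b)&\gets\mem(r,\gamma(\bar x,a,b))\\
\delta_{G_f}\bigl(\bar x,\ID{out}(\bar w),\ID{lft}(\bar w),
\ID{rgt}(\bar w)\bigr)\approx r&\gets\mem(r,\gamma(\bar x,a,b)).
\end{align*}
\item[(4) Finite values.] For each such $f$ take a binary predicate
$\prec$, again depending on $f$. Add the irreflexivity and transitivity
clauses for $\prec$, and
\begin{align*}
r\approx\bl\lor\ID{lft}(\bl,\dots,\bl,r)\prec r&\gets\mem(r,\bl)\\
r\approx\bl\lor\ID{rgt}(\bl,\dots,\bl,r)\prec r&\gets\mem(r,\bl).
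\end{align*}
\end{description}

The intuition is as follows. In Step~(2) the variables of $C$ range over
letters, and $\inv_C$ contains the reachable states of a product automaton.
For the clause $\ID p(y,x)\gets\ID p(x,y)$, for example, the last two
clauses are
\begin{align*}
\inv\bigl(\delta_{\ID p}(y,x,p_1,q_1),\delta_{\ID p}(x,y,p_2,q_2)\bigr)
&\gets\inv(p_1,p_2)\land\inv(q_1,q_2)\\
\acc_{\ID p}(p_1)&\gets\inv(p_1,p_2)\land\acc_{\ID p}(p_2).
\end{align*}
Tuples of letters are never enumerated, which keeps the size linear. In
Step~(3), $\gamma$ is a subset automaton that reads only the arguments of
$f$. The atom $\mem(r,a)$ promises that, if $\gamma$ is in state $a$, some
value drives the automaton for $G_f$ into state $r$. Step~(4) ensures that
the value assembled from these promises is a finite name.

\begin{proposition}[Soundness and completeness of the automaton
transformation]\label{prop:aut}
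Let $M$ be any clause set.
\begin{enumerate}[(i)]
\item In a finite model of $\aut(M)$ with domain $Q$, the interpretations
of $\delta_R$ and $\acc_R$ are the automata of a presentation of a model of
$M$, with alphabet $Q$ and state set $Q$.
\item If $M$ has a tree-automatic model, then $\aut(M)$ has a finite model.
\item If $M$ has a finite model with $n$ elements, then so does $\aut(M)$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) By Step~(1), each pair $\delta_R,\acc_R$ is an automaton. It defines a
regular relation $R$ on the names over $Q$. By Lemma~\ref{lem:flat}(ii) it
suffices to show that these relations form a total model of $\fl(M)$.

Assign names to the variables of a clause $C$ of $\fl(M)$, and let
$\bar\alpha_i$ be the tuple assigned to $\bar x_i$. By induction on the
height of the whole assignment, \eqref{eq:run} and the first two clauses of
Step~(2) give
$\inv_C(\run_{R_1}(\bar\alpha_1),\dots,\run_{R_l}(\bar\alpha_l))$. The
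third clause then says that the assignment satisfies $C$.

For totality fix $f$, put $G=G_f$, and regard $\gamma$ as the transition
function of an automaton. We claim:
\begin{quote}
if $\mem(r,\run_\gamma(\bar\alpha))$ holds, then
$\run_G(\bar\alpha,\beta)=r$ for some name $\beta$.
\end{quote}
Put $\bar w=(\bar\alpha(\varepsilon),\run_\gamma(\bar\alpha/1),
\run_\gamma(\bar\alpha/2),r)$. By Step~(3), the hypothesis of the claim
also holds for the pairs $(\ID{lft}(\bar w),\bar\alpha/1)$ and
$(\ID{rgt}(\bar w),\bar\alpha/2)$. If $\beta_1,\beta_2$ are witnesses for
these pairs, then by the last clause of Step~(3) the name with root letter
$\ID{out}(\bar w)$ and subnames $\beta_1,\beta_2$ is a witness for
$(r,\bar\alpha)$. We check that this recursion ends. If $\bar\alpha$ is not
blank, the height decreases. If $\bar\alpha$ is blank and $r=\bl$, we take
the blank name as $\beta$. If $\bar\alpha$ is blank and $r\neq\bl$, then
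$\bar w=(\bl,\dots,\bl,r)$, and by Step~(4) both new states are below $r$
in $\prec$. A strict order on the finite set $Q$ is well-founded, so the
claim follows. Taking $r=\ID{top}(\run_\gamma(\bar\alpha))$ gives a name
$\beta$ with $G(\bar\alpha,\beta)$.

(ii) Take a presentation that uses all names over an alphabet $\Gamma$.
Lemma~\ref{lem:flat}(i) gives a total model of $\fl(M)$ on these names, and
we fix automata for its relations. For each $f$ let
\[
S(\bar\alpha)=\{\run_{G_f}(\bar\alpha,\beta)\mid\beta\text{ a name}\},
\]
and let $\mathcal S_f$ be the finite family of all sets $S(\bar\alpha)$.
Choose a set $Q$ whose size is the maximum of the sizes of $\Gamma$, the
state sets and the families $\mathcal S_f$. Identify $\Gamma$ and the state
sets with subsets of $Q$ having the same $\bl$. Let the additional letters
act like $\bl$, and define transitions from the additional states
arbitrarily. These states are unreachable. The automata still define a
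total model of $\fl(M)$, now on the names over $Q$, and the families
$\mathcal S_f$ are unchanged.

Interpret $\delta_R$ and $\acc_R$ by these automata. Let $\inv_C$ consist
of the tuples $(\run_{R_i}(\bar\alpha_i))_{i\le l}$ that arise from
assignments of names to the variables of $C$. Two assignments can be joined
under any choice of root letters, and every assignment satisfies $C$. So
the clauses of Steps~(1) and~(2) hold.

Fix $f$ and a surjection $a\mapsto S_a$ from $Q$ onto $\mathcal S_f$ such
that $S_\bl$ belongs to the blank tuple. Let $\mem(r,a)$ mean $r\in S_a$.
By totality $S_a$ contains an accepting state, which we take as
$\ID{top}(a)$. By \eqref{eq:run}, the set
\[
\{\delta_{G_f}(\bar x,y,p,q)\mid y\in Q,\ p\in S_a,\ q\in S_b\}
\]
is $S(\bar\alpha)$ for a tuple $\bar\alpha$ with root letters $\bar x$ and
with subnames that yield $S_a$ and $S_b$. Let $\gamma(\bar x,a,b)$ be an
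index of this set, choosing $\bl$ when all arguments are $\bl$. For $r$ in
the set, let $\ID{out},\ID{lft},\ID{rgt}$ pick $y,p,q$ that produce $r$.
Their other values are arbitrary. This satisfies Step~(3).

For $r\in S_\bl$ let the rank of $r$ be the least height of a name $\beta$
that, with blank arguments, produces $r$. Let $p\prec r$ mean that
$p,r\in S_\bl$ and $p$ has smaller rank. If $r\ne\bl$, such a name $\beta$
of least height is not blank. We make the above choice at
$(\bl,\dots,\bl,r)$ according to the root letter and the subnames of
$\beta$. This satisfies Step~(4).

(iii) Take the domain of the model as $\Gamma$, with any element as $\bl$,
and let each name denote its root letter. If $n=1$, one state suffices.
Otherwise two states suffice: they record whether $R$ has the same truth
value on the root letters as on $(\bl,\dots,\bl)$. Each $S(\bar\alpha)$
then consists of both states, since one root letter is the correct value of
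$f$ and another is not. So $|\mathcal S_f|=1$, and the construction in~(ii)
has $|Q|=n$.
\end{proof}

\section{Range-Restriction and Blocking}
\label{sec:block}

The proof of Proposition~\ref{prop:aut}(i) uses finiteness, so we cannot
rely on $\aut(M)$ for refutations. The last transformation therefore takes
two clause sets. It enumerates the ground instances of $M$ level by level.
At each level it first tries to block the enumeration by exhibiting a
finite model of a second set $N$.

We rename symbols so that $\fl(M)$ and $\fl(N)$ share no predicate, not
even $\eq$. The symbols $0,\ID s,\lev,\stp,\dom,\try_g$ are fresh. The
\emph{level blocking transformation} $\lb(M,N)$ consists of the following
clauses.
\begin{description}
\item[(1) Levels.]
\begin{align*}
\lev(0)&\gets\top&\stp(n)\lor\lev(\ID s(n))&\gets\lev(n)
\end{align*}
\item[(2) Terms of $M$.] With $f$ ranging over the function symbols of $M$:
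\begin{align*}
\dom(0,0)&\gets\top\\
\dom(x,\ID s(n))&\gets\lev(\ID s(n))\land\dom(x,n)\\
\dom(f(\bar x),\ID s(n))&\gets\lev(\ID s(n))\land
\textstyle\bigwedge_i\dom(x_i,n)\\
G_f(\bar x,f(\bar x))&\gets\dom(f(\bar x),n)
\end{align*}
\item[(3) Clauses of $M$.] For each $\calH\gets\calB$ in $\fl(M)$, with
variables $\bar x$ and a new variable $n$:
\[
\calH\gets\calB\land\textstyle\bigwedge_i\dom(x_i,n)
\]
\item[(4) Function values for $N$.] For each function symbol $g$ of $N$:
\begin{align*}
\try_g(\bar x,n)&\gets\stp(n)\land\textstyle\bigwedge_i\lev(x_i)\\
G_g(\bar x,\ID s(y))\lor\try_g(\bar x,y)&\gets\try_g(\bar x,\ID s(y))\\
G_g(\bar x,0)&\gets\try_g(\bar x,0)
\end{align*}
\item[(5) Clauses of $N$.] For each $\calH\gets\calB$ in $\fl(N)$, with
variables $\bar x$ and a new variable $n$:
\[
\calH\gets\calB\land\stp(n)\land\textstyle\bigwedge_i\lev(x_i)
\]
\end{description}
We identify the numeral $\ID s^n(0)$ with the number $n$.

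\begin{proposition}[Completeness and termination of level
blocking]\label{prop:lb}
Suppose that $M$ is E-satisfiable if $N$ has a finite model. Consider any
fair derivation tree for $\lb(M,N)$.
\begin{enumerate}[(i)]
\item $\lb(M,N)$ is satisfiable iff $M$ is E-satisfiable.
\item Every completion contains exactly one atom $\stp(n)$, and restricts
to a total model of $\fl(N)$ on $\{0,\dots,n\}$.
\item If $N$ has a finite model with $m$ elements, then depth-first search
reaches a completion, and this completion has $n<m$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $T_0$ be the set of ground terms over $0$ and the function symbols
of~$M$.

(i) Let $I$ be a Herbrand model of $\lb(M,N)$. Suppose first that $I$
contains $\lev(0),\dots,\lev(n)$ and $\stp(n)$ for some $n$. By Step~(5),
$I$ restricts to a model of $\fl(N)$ on $\{0,\dots,n\}$, and by Step~(4)
this model is total. So $N$ has a finite model by Lemma~\ref{lem:flat}, and
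$M$ is E-satisfiable. If there is no such $n$, then $I$ contains $\lev(n)$
for all $n$. For each $t\in T_0$ it then contains $\dom(t,n)$ for all large
$n$. By Steps~(2) and~(3), $I$ restricts to a total model of $\fl(M)$ on
$T_0$, so again $M$ is E-satisfiable.

Conversely, take a model of $M$ and interpret $0$ arbitrarily. The values
of the terms in $T_0$ form a submodel. Lemma~\ref{lem:flat}(i) gives a
total model of $\fl(M)$ on $T_0$ in which all atoms $G_f(\bar t,f(\bar t))$
hold. Adding $\lev(n)$ and $\dom(t,n)$ for all numerals $n$ and all
$t\in T_0$ gives a Herbrand model of $\lb(M,N)$.

(ii) Since only violated instances are selected, induction along a branch
shows the following. The $\lev$-atoms of a node, if there are any, are
$\lev(0),\dots,\lev(n)$ for some $n$, and its only possible $\stp$-atom is
$\stp(n)$. Once $\stp(n)$ is present, no further $\lev$-atom is added. Each
$\dom$-atom other than $\dom(0,0)$ has the form $\dom(t,j)$, where $j\le n$
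and $t\in T_0$ has depth at most $j$. The arguments of all remaining atoms
are such terms $t$ or numerals up to $n$. Steps~(4) and~(5) contribute no
atom until a $\stp$-atom is present.

A completion satisfies Step~(1), so it contains $\stp(n)$. The first part
of the proof of~(i) now gives~(ii). We also see that \emph{the subtree
below a node with a $\stp$-atom is finite}, because only finitely many
atoms can occur in it and each step adds one.

(iii) Call a node $B$ \emph{critical} if the instance
$\stp(m-1)\lor\lev(m)\gets\lev(m-1)$ is selected at it. We claim that if a
critical node $B$ is contained in a Herbrand model $I$ of $\lb(M,N)$, then
the subtree of its left child contains a completion. Let $J$ consist of
\begin{itemize}
\item $\lev(0),\dots,\lev(m-1)$ and $\stp(m-1)$;
\item the atoms of $I$ whose predicate belongs to $\fl(M)$, and the atoms
$\dom(t,j)\in I$ with $j<m$;
\item the atoms true in a total model of $\fl(N)$ on $\{0,\dots,m-1\}$;
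\item the atoms $\try_g(\bar x,y)$ with $y<m$ such that $G_g(\bar x,z)$
holds in that model for some $z\le y$.
\end{itemize}
Then $J$ satisfies Steps~(1), (4) and~(5) by construction. It satisfies
Steps~(2) and~(3) because $I$ does and because $\lev(j)\in J$ only for
$j<m$. The node $B$ has top level $m-1$ and no $\stp$-atom. By the
description in~(ii), its left child is therefore contained in $J$. The
subtree of this child is finite, so by $(*)$ it contains a completion. This
proves the claim.

Suppose depth-first search reaches no completion. By~(i) the set $\lb(M,N)$
is satisfiable, so by $(*)$ the tree is infinite. Consider the branch that
always enters the leftmost child with an infinite subtree. The search
visits every node to the left of this branch. The branch has no
$\stp$-atom, and by fairness its union $I$ is a model. So $I$ contains
$\lev(m)$, and the branch passes from a critical node to its right child.
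By the claim there is a completion to the left of the branch, a
contradiction.

Finally, suppose the first completion had $n\ge m$. It would contain
$\lev(m)$ and lie in the subtree of the right child of a critical node. The
claim, with this completion as $I$, would give an earlier completion.
\end{proof}

\section{Soundness, Completeness and Termination of the Transformations}
\label{sec:main}

Define $\tr(M):=\lb(M,\aut(M))$. We can now state the main result.

\begin{theorem}[Completeness of the combined transformation with respect to
tree-automatic models]\label{thm:main}
Let $M$ be any clause set, possibly with equality, and consider any fair
derivation tree for $\tr(M)$. Then:
\begin{enumerate}[(i)]
\item $\tr(M)$ is range-restricted and does not contain $\approx$.
\item $\tr(M)$ has linear size and can be computed in linear time.
\item $\tr(M)$ is satisfiable iff $M$ is E-satisfiable.
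\item If $M$ is E-unsatisfiable, the tree is finite and all its leaves are
closed. If $M$ has a tree-automatic model, left-to-right depth-first search
reaches a completion. In all other cases the tree is infinite and has no
completion.
\item Every completion contains, up to its congruence $\eq$, the automata
of a presentation of a model of $M$. If $M$ has a finite model with $m$
elements, the automata found by depth-first search have at most $m$ letters
and $m$ states.
\end{enumerate}
\end{theorem}
\begin{proof}
Part~(i) holds by inspection. For~(ii), each of $\fl$, $\aut$ and $\lb$
replaces a clause by a bounded number of clauses of proportional size, and
adds clauses of total size $O(k+1)$ for each $k$-ary symbol. Such a symbol
has an occurrence with $k$ arguments in the input, so the total size is
linear. The output can be written during a traversal of the input.

By Proposition~\ref{prop:aut}, $\aut(M)$ has a finite model iff $M$ has a
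tree-automatic model. So Proposition~\ref{prop:lb} applies with
$N=\aut(M)$, and its part~(i) gives~(iii). By
Proposition~\ref{prop:lb}(ii) and Lemma~\ref{lem:flat}(ii), a completion
with $\stp(n)$ yields a model of $\aut(M)$ with at most $n+1$ elements.
Now~(v) follows from Proposition~\ref{prop:aut}(i),(iii) and
Proposition~\ref{prop:lb}(iii).

For~(iv), let $M$ be E-unsatisfiable. By~(iii) and fairness, the tree has
no completion and no infinite branch, so it is finite by K\"onig's lemma.
If $M$ has a tree-automatic model, apply Proposition~\ref{prop:lb}(iii). In
the remaining case there is no completion by~(v). Since $\tr(M)$ is
satisfiable, $(*)$ gives an infinite branch.
\end{proof}

Proposition~\ref{prop:lb} also lets us attach any other sound reduction to
finite model finding, at the cost of its size. Given its output $N'$, add a
fresh propositional atom to all heads of $\aut(M)$ and to all bodies of
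$N'$. The union has a finite model iff one of the two sets does, and it can
serve as $N$.

\section{Herbrand Models Defined by Constraints}
\label{sec:herbrand}

Let $T$ be the set of ground terms over a finite set $\Sigma_f$ of function
symbols that includes a constant and the function symbols of $M$. A
relation on $T$ is \emph{definable} if it is defined by a first-order
formula built from the function symbols, syntactic equality, and membership
of terms in regular tree languages. A Herbrand model is \emph{definable} if
all its relations are, including the congruence $\approx$ if it occurs.

The ground instances of an atom, linear or not, form a definable relation.
Hence the class of definable models includes the finite atomic
representations, the implicit generalizations, and the atoms with
disequality or membership constraints discussed by \citet{CLP04} and
\citet{TVW19}. It includes, for example, the least Herbrand model of any
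satisfiable equality-free Horn set on which non-ground hyperresolution
terminates.

\begin{theorem}\label{thm:herbrand}
If $M$ has a definable Herbrand model, then $M$ has a tree-automatic model.
Hence fair depth-first search on $\tr(M)$ reaches a completion.
\end{theorem}

The tree-automatic model need not be isomorphic to the Herbrand model. We
first show that a definable relation inspects terms only to a bounded
depth. We then store terms with their positions reversed, which makes the
function symbols regular.

\subsection{Locality}

The finitely many regular languages in the definition of a model are unions
of fibres of one homomorphism $h$ from $T$ onto a finite algebra $H$. We
call $h(t)$ the \emph{colour} of $t$. A colour, and each term of that
colour, is \emph{large} if the fibre is infinite, and \emph{small}
otherwise. Subterms of small terms are small, since a large subterm could
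be replaced in infinitely many ways without changing the colour. Giving
each small term its own colour therefore yields a homomorphism again. So we
assume that each small colour belongs to exactly one term.

Let $T(X)$ be the algebra of terms over a set $X$ of \emph{generators},
each carrying a large colour. The map $h$ extends to $T(X)$, and terms of
small colour are still ground.

\begin{lemma}\label{lem:generic}
For every finite $U\subseteq T(X)$ there is a colour-preserving
substitution $\sigma$ of ground terms for generators that is injective on
$U$.
\end{lemma}
\begin{proof}
We eliminate the generators in $U$ one at a time. For a generator $x$ and
distinct terms $u,v$, at most one ground term $t$ satisfies
$u\{x\mapsto t\}=v\{x\mapsto t\}$. Indeed, at a minimal position where the
symbols of $u$ and $v$ differ, one term must have $x$ and the other a
subterm $w\ne x$ with $t=w\{x\mapsto t\}$. By size, $x$ does not occur in
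$w$, so $t=w$. Infinitely many ground terms have the colour of $x$, so we
can avoid the finitely many bad choices.
\end{proof}

Consider a tuple of terms with no generator at depth less than $d$. Its
\emph{$d$-type} records the symbols at positions of depth less than $d$,
the colours of the subterms at depth at most $d$, and which of these
subterms, across the whole tuple, are identical. Tuples of a given length
have finitely many $d$-types. The next lemma is a form of the quantifier
elimination of \citet{CD94}. We prove it in the form we need.

\begin{lemma}\label{lem:local}
Every definable relation on $T$ is a union of $d$-types for some~$d$.
\end{lemma}
\begin{proof}
We may assume that the atoms of the defining formula are $x=y$,
$y=f(\bar x)$ and $h(x)=q$. These depend only on $1$-types, and Boolean
combinations cause no difficulty. For existential quantification fix $d$,
let $\ell$ bound the number of positions of depth at most $d$ in a term,
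and put $e=d+(\ell+1)^2$. It suffices to show that, if $\bar s$ and
$\bar t$ have the same $e$-type, then for each $s\in T$ there is $t\in T$
such that $(\bar s,s)$ and $(\bar t,t)$ have the same $d$-type.

Let $U_j$ be the set of subterms occurring in $\bar s$ at depth at most
$j$. Let $V$ and $V^\circ$ be the sets of subterms occurring in $s$ at
depth at most $d$ and at depth less than $d$, respectively. Since
$|V|\le\ell$, there are $j\ge d$ and $j'=j+\ell+1\le e$ with
$V\cap U_j=V\cap U_{j'}$.

We define a map $\theta$ from $U_{j'}\cup V$ to terms with generators. On
$U_{j'}$ it sends a subterm of $\bar s$ to the subterm of $\bar t$ at the
same position. This part is well-defined and injective, as the $e$-types
agree. For $v\in V\setminus U_j$ we use recursion on size. If $v$ is small,
put $\theta(v)=v$. If $v=f(\bar v)$ is large and lies in $V^\circ$, put
$\theta(v)=f(\theta(\bar v))$. Otherwise let $\theta(v)$ be a new generator
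of colour $h(v)$. Then $\theta$ preserves colours, hence fixes small terms,
and
\begin{equation}
\theta(f(\bar v))=f(\theta(\bar v))\quad\text{whenever }
f(\bar v)\in U_{j'-1}\cup V^\circ.\label{eq:theta}
\end{equation}

For $v\in V$ let $\rho(v)\in\{1,\dots,\ell\}$ be the number of members of
$V$ that are subterms of $v$. We claim that if $v\in V$,
$w\in V\cup U_{j'-\rho(v)}$ and $\theta(v)=\theta(w)$, then $v=w$. We use
induction on the size of $\theta(v)$. The case $v,w\in U_{j'}$ is known.
Otherwise one of the two lies in $V\setminus U_j$. If it is $w$, both lie
in $V$ and we may exchange them. So let $v\in V\setminus U_j$. If $v$ is
small or $\theta(v)$ is a generator, then $v$ is the only preimage of
$\theta(v)$. In the remaining case $v=f(\bar v)\in V^\circ$. Then $w$ is
large and $\theta(w)$ is not a generator, so
$w\in V^\circ\cup U_{j'-\rho(v)}$. By \eqref{eq:theta}, $w=f(\bar w)$ with
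$\theta(v_i)=\theta(w_i)$ for all $i$. Here $v_i\in V$ and
$\rho(v_i)<\rho(v)$, so $w_i\in V\cup U_{j'-\rho(v_i)}$. The induction
hypothesis gives $v_i=w_i$, which proves the claim.

Thus $\theta$ is injective on $U_d\cup V$. Apply Lemma~\ref{lem:generic} to
the image of this set, and put $t=\theta(s)\sigma$. By \eqref{eq:theta},
the map $v\mapsto\theta(v)\sigma$ sends each subterm of $(\bar s,s)$ at
depth at most $d$ to the subterm of $(\bar t,t)$ at the same position. It
is injective, preserves colours, and preserves the symbols at depth less
than $d$. So the $d$-types agree.
\end{proof}

\subsection{Reversing Positions}

\begin{lemma}\label{lem:free}
For some set $X$ of generators with large colours, the algebra $T(X)$ with
its colour predicates is tree-automatic.
\end{lemma}
\begin{proof}
Take the alphabet $\{\bl\}\cup(\Sigma_f\times H)$. A name with root letter
$(f,q)$ has colour $q$. For each small colour $q$ fix one name $\eta_q$ of
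that colour. Let $D$ consist of these names and all names of large colour.
Choose distinct non-empty words $w_1,w_2,\dots\in\{1,2\}^*$ of equal
length, as many as the largest arity.

For $\alpha_1,\dots,\alpha_k\in D$ with colours $q_1,\dots,q_k$, let
$q=f^H(q_1,\dots,q_k)$. If $q$ is small, put $f^D(\bar\alpha)=\eta_q$.
Otherwise let $f^D(\bar\alpha)$ be the name $\beta$ with
\[
\beta(\varepsilon)=(f,q),\qquad
\beta(uw_i)=\alpha_i(u)\quad(u\in\{1,2\}^*,\ 1\le i\le k),
\]
and with blanks elsewhere. The word $w_i$ is appended to the address, not
prefixed to it. Each letter thus moves a bounded distance, and the graph of
$f^D$ is definable in WS2S.

The operations are injective and have disjoint ranges. For values of large
colour, $f$ and $\bar\alpha$ can be read from $\beta$. Suppose
$f^D(\bar\alpha)=\eta_q$, and choose ground terms $t_i$ of colour $q_i$.
Then $f(\bar t)$ is the unique term of colour $q$. This determines $f$ and
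the $q_i$. The $q_i$ are small, so they determine the $\alpha_i$.

Let $X$ be the set of members of $D$ outside all ranges. Each $\eta_q$ is
the value of the ground term of colour $q$, so the members of $X$ have
large colours. A value of large colour has more non-blank addresses than
each of its arguments. By induction, $X$ generates $D$. Since the
operations are injective with disjoint ranges, evaluation is an isomorphism
from $T(X)$ to $D$, and it preserves colours.
\end{proof}

The generators in this lemma are ill-formed names. We do not try to exclude
them altogether. It is enough to keep them below the depth that the model
inspects.

\begin{proof}[Proof of Theorem~\ref{thm:herbrand}]
If $\approx$ occurs, add the equality axioms to $M$ and treat $\approx$ as
an ordinary predicate. By Lemma~\ref{lem:local}, all relations of the
Herbrand model are unions of $d$-types for a common $d$. Take $T(X)$ from
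Lemma~\ref{lem:free}, and let $A$ be the set of its terms with no generator
at depth less than $d$. This is a non-empty subalgebra. Let a predicate
hold of a tuple from $A$ iff it holds in the Herbrand model of some tuple
with the same $d$-type. The set $A$ and all $d$-types are first-order
definable from the operations and colours of $T(X)$. So the resulting
structure is tree-automatic.

Take a clause of $M$ and an assignment $\mu$ into $A$. Let $U$ contain all
subterms of the values of the terms of the clause under $\mu$, and take
$\sigma$ from Lemma~\ref{lem:generic}. The substitution $\sigma$ commutes
with the function symbols and preserves the $d$-type of the argument tuple
of each atom. Hence each atom has the same truth value under $\mu$ in $A$
as under $\mu\sigma$ in the Herbrand model. The clause therefore holds in
$A$. If $\approx$ occurs, it is a regular congruence on $A$, and the
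quotient is a tree-automatic model of $M$.
\end{proof}

\subsection{Comparison on an Example}
\label{sec:example}

Let $M_0$ be the following clause set.
\begin{align*}
x\approx x'&\gets\langle x,y\rangle\approx\langle x',y'\rangle&
\bot&\gets x<x\\
y\approx y'&\gets\langle x,y\rangle\approx\langle x',y'\rangle&
x<z&\gets x<y\land y<z\\
x+y\approx y+x&\gets\top&
x<\ID g(x)&\gets\top\\
y\approx z&\gets x+y\approx x+z
\end{align*}
Call a Herbrand model \emph{synchronous} if each of its relations is
recognized by a finite tree automaton that reads the argument terms in
parallel, position by position.

\begin{proposition}
$M_0$ has a tree-automatic model. It has no word-automatic model (in
particular no finite one), no definable Herbrand model, and no synchronous
Herbrand model.
\end{proposition}
\begin{proof}
Take the finite subsets of $\{1,2\}^*$. Let
$\langle x,y\rangle=\{u1\mid u\in x\}\cup\{u2\mid u\in y\}$, let $+$ be
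symmetric difference and $<$ proper inclusion, and let $\ID g$ add the
shortest missing word of the form $1^n$. This is a model definable in WS2S.

In an injective word-automatic presentation, a function value is longer
than its longest argument by at most a constant \citep{KN95}. Every model
of $M_0$ has two distinct elements. From them, $n$ rounds of pairing give
$2^{2^n}$ distinct elements with names of length $O(n)$, which is
impossible.

Now consider a Herbrand model and put $s_i=\ID g^i(c)$ for a constant $c$.
For $i<j$ we have $s_i<s_j$, so neither $s_j<s_i$ nor $s_i\approx s_j$
holds. Suppose the model is definable, with $<$ a union of $d$-types. The
colours $h(s_i)$ are ultimately periodic. If $i$ is large and $j-i>d$ is a
multiple of the period, then $(s_i,s_j)$ and $(s_j,s_i)$ have the same
$d$-type, a contradiction.

Suppose the model is synchronous. A deterministic bottom-up automaton for
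$\approx$ reaches the same state on $(s_i,c)$ and $(s_j,c)$ for some
$i\neq j$. It accepts $(c+s_i,\,s_i+c)$, and hence also $(c+s_j,\,s_i+c)$.
So $c+s_i\approx c+s_j$ holds, and cancellation gives $s_i\approx s_j$, a
contradiction.
\end{proof}

\section{Decidability of Classes without the Finite Model Property}
\label{sec:decide}

To apply Theorem~\ref{thm:main} to sentences we need the following
consequence of the well-known uniformization of regular relations.

\begin{lemma}\label{lem:skolem}
If a sentence has a tree-automatic model, then so does its clausal form,
obtained by naming subformulas and Skolemization.
\end{lemma}
\begin{proof}
Take an injective presentation. Predicates naming subformulas are regular.
For a Skolem function we must choose regularly, for each $\bar\alpha$, one
$\beta$ with $R(\bar\alpha,\beta)$, where $R$ is regular. If there is none,
we use a fixed element. Let $P$ consist of $\varepsilon$ and the prefixes
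of the non-blank addresses of $\bar\alpha$. At each minimal address outside
$P$, the subtree of a witness can be replaced by one of least height that
gives the same state. So some witness is blank beyond distance $c$ from
$P$, where $c$ depends only on the automaton for $R$. There are finitely
many such witnesses. Choose the least, comparing names by their letters at
the lexicographically first address where they differ. This choice is
definable in WS2S.
\end{proof}

Let $\mathcal C^2$ be two-variable logic with equality and counting
quantifiers, over unary and binary predicates. It lacks the finite model
property. The next proof adapts the technique of kings and their court used
by \citet{GOR97}.

\begin{proposition}\label{prop:c2}
Every satisfiable $\mathcal C^2$ sentence has a model that is
word-automatic and has finite clique-width.
\end{proposition}
\begin{proof}
Finite models have both properties, so assume that there is an infinite
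model. By the standard normal form \citep{GOR97,PH09}, each
$\mathcal C^2$ sentence $\varphi$ is entailed by a sentence
\[
\forall x\,\psi_1\land\forall x\forall y\,(\psi_2\lor x\approx y)\land
\textstyle\bigwedge_i\forall x\,\exists^{=c_i}y\,(E_i(x,y)\land
x\not\approx y),
\]
with $\psi_1,\psi_2$ quantifier-free, that holds in an expansion of every
infinite model of $\varphi$. Let $A$ be an infinite model of this sentence.
Say that $a$ \emph{points to} $b$ if $a\ne b$ and $E_i(a,b)$ holds for some
$i$. An element points to at most $c=\sum_ic_i$ others. The \emph{type} of
an element, or of a pair of distinct elements, is its atomic type.

Let $K$ be a finite non-empty set containing all elements, and both members
of all pairs, whose type is realized only finitely often. Let $K^+$ be $K$
together with the elements to which members of $K$ point. A \emph{link} is
the type $\tau$ of a pair $(a,b)$ outside $K$ in which $a$ points to $b$.
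It is \emph{two-way} if $b$ also points to $a$. For each link $\tau$ choose
$b_\tau\notin K^+$ with the type of $b$. If $\tau$ is two-way, choose
$b_\tau$ together with $a_\tau\notin K^+$ so that $(a_\tau,b_\tau)$ has
type $\tau$. This is possible because infinitely many pairs have type
$\tau$ and each element lies in only finitely many of them.

The new model consists of $K$ and a forest. Each node $u$ has a
\emph{template} $\hat u\in|A|\setminus K$, whose type it inherits. The
roots are the members of $K^+\setminus K$, and are their own templates. A
node $u$ has one child for each $b\notin K$ to which $\hat u$ points. If
$\tau$ is the type of $(\hat u,b)$, this child $v$ has template $b_\tau$,
and $(u,v)$ gets type $\tau$. There is one exception: if $u$ was itself
created for a two-way link $\tau'$, the child for $b=a_{\tau'}$ is omitted.

Pairs within $K$ keep their types. A pair $(k,u)$ with $k\in K$ gets the
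type of $(k,\hat u)$. The remaining pairs get types in which neither member
points to the other. Such types are realized in $A$ between any two
infinitely realized element types: take $c+1$ elements of the first type,
and a further element of the second type to which none of them points; it
points to at most $c$ of them. Fix one such type for each ordered pair of
element types. Assign it to each remaining pair $(u,v)$ with these element
types in which $u$ precedes $v$ in the lexicographic order of the forest.

All types in the new structure occur in $A$, so the first two conjuncts
hold. A member of $K$ points to members of $K$ and to roots as it does in
$A$. It points to no other node, since their templates lie outside $K^+$.
The elements to which a node $u$ points correspond bijectively, with the
same pair types, to those to which $\hat u$ points. Here the parent takes
the place of an omitted $a_{\tau'}$. So the counting conjuncts hold.

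There are finitely many templates. A node is therefore named by its path, a
word over a finite alphabet, and a finite automaton recognizes these words
and computes their templates and last links. The parent relation and the
lexicographic order are regular, so the model is word-automatic.

Finally, the subtree of a node is the disjoint union of boundedly many
parts, namely the node and the subtrees of its children. The type of a pair
from different parts depends only on the two parts, the two templates, and
whether each member is the root of its part. The whole model is composed in
the same way from the members of $K$ and the subtrees of the roots. Each
such composition is expressible by disjoint union, addition of atoms
between colour classes, and recolouring, with a fixed finite set of
colours. Unfolding it gives a possibly infinite clique-width expression
with finitely many colours.
\end{proof}

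\begin{corollary}
Clausification, followed by $\tr$ and fair depth-first search, decides
satisfiability for every class of first-order sentences whose satisfiable
members have tree-automatic models, and returns a model when there is one.
This applies to:
\begin{enumerate}[(i)]
\item every class with the finite model property, such as the
Bernays--Sch\"onfinkel class with equality;
\item every class whose satisfiable members have symbolic models over the
integer or string base structures of \citet{ES26};
\item every class whose satisfiable members have countable models of finite
treewidth, clique-width or partition width, such as monadic logic with
equality and one unary function;
\item $\mathcal C^2$.
\end{enumerate}
\end{corollary}
\begin{proof}
The general statement follows from Lemma~\ref{lem:skolem} and
Theorem~\ref{thm:main}. Finite structures are automatic, which gives~(i),
and Proposition~\ref{prop:c2} gives~(iv). The base structures in~(ii) are
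$(\mathbb Z,+,<)$ and the words with successors, prefix order and regular
predicates. Both are word-automatic, and symbolic structures are
first-order interpretable in them.

A countable structure of finite width, in any of the senses in~(iii), has a
monadic second-order interpretation in the full binary tree with finitely
many unary predicates, its elements being nodes \citep{Blu06,FLOR23}. That
the interpreted structure satisfies a given sentence is a monadic
second-order property of these predicates. By the basis theorem of
\citet{Rab72}, a satisfiable property of this kind is satisfied by regular
sets. So the sentence has a model interpretable in the plain binary tree,
and such structures are word-automatic \citep{BG04}. For the example, a
countable structure with unary predicates and one unary function has
treewidth at most two.
\end{proof}

\section{Conclusions}

We have shown that a linear-time range-restricting transformation can make
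fair depth-first BUMG complete both for refutations and for tree-automatic
models, without built-in equality reasoning. The guarantee covers all
clause sets with finite or word-automatic models and all clause sets with
Herbrand models definable by equational and regular constraints. It also
covers clause sets with none of these.

Theorem~\ref{thm:main} also marks the limit of the transformation. It does
not halt on Robinson arithmetic, for instance, which has no model with a
decidable theory. Our results concern termination and not efficiency, and
we have not carried out experiments. Since $\aut(M)$ is an ordinary clause
set, it can also be passed to any finite model builder, which would be a
natural first test in practice.

\end{document}
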